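\documentclass[runningheads]{llncs}
\usepackage{amsmath}

\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Sublinear Time Approximate Sum via One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fu, Li, and Peng showed that uniform random sampling gives a
$(1+\epsilon)$-approximation to the sum $S$ of $n$ numbers in $[0,1]$
in time $O(\frac{n\log\log n}{S})$, for constant $\epsilon\in(0,1)$.
We give a two-paragraph proof, with the sharper bound
$O(\frac{n}{\epsilon^2S})$. The algorithm and the sharper bound are
classical: one samples until the samples add up to a fixed threshold.
What we simplify is the analysis. In expectation, the squared error
of the running total is at most the running total itself. One
application of Markov's inequality then gives both sides of the
approximation and the running time.
\end{abstract}

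\centerline{{\bf Key words:} Approximate Sum; Inverse Sampling; Potential Function.}

\section{Introduction}

Let $a_1,\ldots,a_n$ be numbers in $[0,1]$ with sum $S$. A number $s$
is a {\it $(1+\epsilon)$-approximation} to $S$ if
$\frac{S}{1+\epsilon}\le s\le(1+\epsilon)S$. About $n/S$ uniform
samples are enough to find one, but the algorithm does not know $S$
and must decide for itself when to stop. The main theorem of Fu, Li,
and Peng~\cite{FLP} achieves time $O(\frac{n\log\log n}{S})$ with
probability at least $\frac34$. Its proof cuts $[0,1]$ into
$O(\log n)$ intervals, doubles the sample size in phases, and applies
Chernoff bounds to every interval in every phase. For the related
problem with weighted sampling, see~\cite{MPX,BT}.

Their theorem, even without the factor $\log\log n$, also follows
from work on {\it inverse sampling}, which stops when the total of
the samples reaches a threshold $k$. Haldane~\cite{Haldane} studied
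this rule for $0$-$1$ variables. Lipton et al.~\cite{LNSS} and Dagum,
Karp, Luby, and Ross~\cite{DKLR} used it for bounded variables, and
Chen~\cite{Chen08} studied it with a cap on the number of samples.
The simplest earlier analyses that we know take one of two routes.

\begin{enumerate}
\item {\it Reduce to fixed sample sizes}~\cite{DKLR,Chen07}. Stopping
too early and stopping too late are rewritten as events about two
sums of fixed length. One rounds both lengths to integers, controls
the effect of the rounding, and proves a tail bound for each sum.
(Chen~\cite{Chen07} reports a gap in the proof in~\cite{DKLR} and
reproves the result.) For constant failure probability Chebyshev's
inequality can supply the tail bounds, but the two cases and the
rounding remain.

\item {\it Reduce to coins.} Each sample $x$ is replaced by the toss
of a coin with bias $x$. The time of the $k$-th head is split into
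$k$ independent geometric waiting times. One then uses the mean and
variance of the geometric distribution and Chebyshev's inequality,
or, as in Huber~\cite{Huber}, passes to a Gamma distribution.
See~\cite[Lemma~8]{Huber} for the reduction and
\cite[Proposition~1]{BT} for the statement about coins.
\end{enumerate}

The proof below makes neither reduction. If $Y$ is the total of the
$T$ samples drawn, we check one sample at a time that
\[
\E\bigl[(Y-TS/n)^2\bigr]\le \E[Y].
\]
The right side is at most $k+1$ because of the stopping rule, and
Markov's inequality finishes the proof. There is one bad event. There
are no rounded sample sizes, no extra coins, and no waiting time
distribution. Every expectation is a finite average, and the only
fact used about the input is $a_i^2\le a_i$.

We do not claim this inequality as new probability theory. It follows
from Wald's first and second identities for stopped sums
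(see~\cite{Wald,Durrett}), and our potential function merges the two
martingales behind them. Our contribution is to observe that the
merged inequality, which takes one line to verify, is all that the
theorem needs. Neither identity is assumed.

\section{Randomized Algorithm for the Sum Problem}

As in~\cite{FLP}, the algorithm knows $n$. Drawing a uniform random
item, reading a given item, and performing an arithmetic operation or
a comparison each take unit time. We read $n/S$ as $\infty$ when $S=0$.

\subsection{Markov's Inequality}

The only tool is the following. If $Z$ is a nonnegative random
variable and $z>0$, then $\Pr[Z>z]\le \E[Z]/z$.

\subsection{A Sublinear Time Algorithm}

For constant $\epsilon$, the next statement is the main theorem
of~\cite{FLP} with the factor $\log\log n$ removed.

\begin{theorem}\label{main-thm}
Let $\epsilon\in(0,1)$. There is a randomized algorithm that, given
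$a_1,\ldots,a_n\in[0,1]$ with sum $S$, with probability at least
$\frac34$ outputs a $(1+\epsilon)$-approximation to $S$ within time
$O(\frac{n}{\epsilon^2S})$. Every run takes time $O(n)$.
\end{theorem}

\begin{definition}
Let $\mu=S/n$. At any point of a run, $T$ is the number of samples
drawn so far, $Y$ is their total, and $D=Y-\mu T$ is the error of
that total.
\end{definition}

The idea is that a sample adds no more to $D^2$ than it adds to $Y$,
on average. When $Y$ reaches $k$, the error is therefore of order at
most $\sqrt{k}$, which is small compared with $Y$.

\vskip 10pt
{\bf Algorithm Threshold-Sum$(k,L)$}

Input: a real threshold $k\ge2$ and a list $L$ of $n\ge1$ items in $[0,1]$.

Steps:
\begin{enumerate}
\item Let $Y:=0$ and $T:=0$.
\item While $Y<k$ and $T<n$:
\item \qquad draw a fresh uniform random item $x$ of $L$, and let
$Y:=Y+x$, $T:=T+1$.
\item If $T<n$, output $nY/T$. Otherwise add up $L$ and output the exact sum.
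\end{enumerate}

{\bf End of Algorithm}
\vskip 10pt

In both cases of the last step, the total running time is $O(T)$, and $T\le n$.

\begin{lemma}\label{main-lemma}
When the loop ends, $\E[D^2]\le\E[Y]\le k+1$.
\end{lemma}

\begin{proof}
View the loop as having exactly $n$ rounds, where rounds after its
exit change nothing. Fix the history before a round that draws a
sample $x$. Then $\E[x-\mu]=0$ and
$\E[(x-\mu)^2]=\E[x^2]-\mu^2\le\E[x]$, so
\begin{equation}\label{step}
\E\bigl[(D+x-\mu)^2\bigr]\le D^2+\E[x].
\end{equation}
Thus no round increases the expectation of $D^2-Y$, which starts at
$0$. Finally, $Y\le k+1$ because $Y<k$ before the last sample. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{main-thm}]
Run Threshold-Sum with $k=32/\epsilon^2$. By Lemma~\ref{main-lemma}
and Markov's inequality for $D^2$,
\[
\Pr\Bigl[|D|>\frac{\epsilon k}{2}\Bigr]
\le\frac{4(k+1)}{\epsilon^2k^2}\le\frac{8}{\epsilon^2k}=\frac14 .
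\]
Suppose that $|D|\le\epsilon k/2$. Then
$\mu T=Y-D\le k+1+\frac k2\le2k$, so $T\le 2kn/S$, which is the time
bound. If $T=n$, the output is exact. Otherwise $Y\ge k$, and the
output $s=nY/T$ satisfies
\[
\Bigl|\frac Ss-1\Bigr|=\frac{|D|}{Y}\le\frac{\epsilon}{2}.
\]
Since $1-\frac\epsilon2\ge\frac1{1+\epsilon}$, it is a
$(1+\epsilon)$-approximation. \qed
\end{proof}

This completes the proof of the main theorem. The rest of the section
recovers the other upper bounds of~\cite{FLP}.

\begin{corollary}
Fix $\epsilon\in(0,1)$ and $c>1$. With probability at least
$\frac34$, a $(1+\epsilon)$-approximation can be found in time
$O(\frac n{f(n)})$ for lists in $[0,1]$ with
$0<\frac{f(n)}c\le S\le cf(n)$, and in time $O(\frac{Mn}S)$ for lists
in $[0,M]$, where $M>0$ is given.
\end{corollary}

\begin{proof}
The first claim is a case of Theorem~\ref{main-thm}. For the second,
divide each item by $M$ when it is read, and multiply the output by
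$M$. \qed
\end{proof}

The lemmas of~\cite{FLP} also allow any failure probability $\alpha$,
at a cost logarithmic in $1/\alpha$, and return the exact sum when
$S<4$. Threshold-Sum does the same. To see this, we replace the square
by an exponential, a standard device for stopped
sums~\cite{Young,HRMS}.

\begin{theorem}
Let $\epsilon,\alpha\in(0,1)$ and
$k=\frac{32}{\epsilon^2}\ln\frac2\alpha$. With probability at least
$1-\alpha$, Threshold-Sum runs in time $O(\min(n,\frac{kn}S))$ and
outputs a $(1+\epsilon)$-approximation, which is exact if $S<4$.
\end{theorem}

\begin{proof}
For $u\ge-\frac12$ we have $e^{u-u^2}\le1+u$, because
$\ln(1+u)-u+u^2$ vanishes at $0$ and has derivative
$\frac{u(1+2u)}{1+u}$. Let $\lambda=\pm\epsilon/8$. A sample $x$ satisfies
\[
\E\bigl[e^{\lambda x-\lambda^2x}\bigr]
\le\E\bigl[e^{\lambda x-\lambda^2x^2}\bigr]
\le1+\lambda\mu\le e^{\lambda\mu}.
\]
Hence no round increases the expectation of
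$e^{\lambda D-\lambda^2Y}$, which starts at $1$. As $Y\le2k$, we get
$\E[e^{\lambda D}]\le e^{2k\lambda^2}=e^{\epsilon^2k/32}$ at the end.
Markov's inequality, used once for each sign of $\lambda$, gives
\[
\Pr\Bigl[|D|>\frac{\epsilon k}2\Bigr]
\le2e^{\epsilon^2k/32-\epsilon^2k/16}=\alpha .
\]
When $|D|\le\epsilon k/2$, the time and accuracy follow as in
Theorem~\ref{main-thm}. In that case $T<n$ also forces
$S\ge\mu T=Y-D\ge k/2>4$, so the output is exact if $S<4$. \qed
\end{proof}

\begin{remark}
The time bound holds in expectation too. No round changes $\E[D]$, so
$\mu\E[T]=\E[Y]\le k+1$.
\end{remark}

\begin{remark}
Unlike the argument with geometric waiting times, the proof of
Theorem~\ref{main-thm} also applies to sampling without replacement.
If $r=n-T\ge1$ items are unread, the next sample has mean
$(S-Y)/r=\mu-D/r$ (compare~\cite{WR}). The new error $D+x-\mu$ then
has mean $(1-\frac1r)D$ and variance at most $\E[x^2]\le\E[x]$. So
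(\ref{step}) still holds, and with it the same bounds on the accuracy
and on the number of items read.
\end{remark}

\section{Lower Bound}

For constant $\epsilon$, Theorem~\ref{main-thm} matches the
$\Omega(n/S)$ lower bound of~\cite{FLP}. Both there and here, the
upper bound in terms of $S$ is guaranteed with good probability and
not on every run. This restriction cannot be avoided.

\begin{theorem}
Let $n\ge2$. Suppose that an algorithm outputs a
$(1+\epsilon)$-approximation with probability at least $\frac34$ on
every list of $n$ items in $[0,1]$. Then on some list with $S\ge n/2$
it reads at least $n/4$ items with positive probability.
\end{theorem}

\begin{proof}
On the all-zero list, the algorithm outputs $0$ with probability at
least $\frac34$. Suppose that it almost surely reads fewer than $n/4$
positions of this list. Then some position is read with probability
less than $\frac14$. After we put a $1$ there, the output is still
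$0$ with probability more than $\frac12$, a contradiction.

So there is a set $P$ of $\lceil n/4\rceil\le n/2$ positions that,
with positive probability, are the first distinct positions read on
the all-zero list. Take the list that is $0$ on $P$ and $1$
elsewhere. \qed
\end{proof}

\section{Conclusions}

The theorem of Fu, Li, and Peng follows from the one-step
inequality~(\ref{step}) and one use of Markov's inequality. The
resulting bound has no $\log\log n$ factor, so it closes the gap left
open in~\cite{FLP}. Credit for that bound belongs to the earlier work
on inverse sampling, and only the shorter argument is offered here.

\end{document}
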